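# How Much Coding Do Caches in the Plane Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file of $k$ pieces is stored on caches in the plane, each holding one linear combination of the pieces. We ask how many pieces a cache has to combine if every client is to decode from its $k$ nearest caches. An absolute constant is shown to suffice, for every $k$ and every locally finite placement, provided that the allocation may depend on the cache locations and the field has at least $Ck^6$ elements. If clients may contact more than $k$ caches, the smallest workable number of pieces per cache is exactly three. Over a field of size polynomial in $k$, three pieces allow decoding from the $O(k\log k)$ nearest caches, and five from the $O(k)$ nearest. With two pieces and $k\ge3$, no number of nearest caches works for all placements.

## I. Introduction

Suppose that a file is cut into $k$ pieces and spread over caches in the plane, each with room for one piece. A client pays more for a distant cache than for a nearby one. It needs at least $k$ caches, so the best it can hope for is to recover the file from the $k$ nearest.

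Altman, Avrachenkov and Goseling [1] compared two strategies in this setting. In the first, a cache stores one random piece. In the second, it stores a random combination of all $k$ pieces. The second is always at least as good, and over a large field it is nearly optimal. It also has a price: a typical cache needs almost the whole file to compute its content, and changing one piece changes almost every cache. The subject of this paper is how much of this mixing is needed. We call the number of pieces combined in a cache its *degree*.

Two examples show that geometry matters. If the caches lie on a line, we can store the pieces cyclically. Any $k$ consecutive caches then hold the file, and degree one is enough. If $k=2$ and three caches form a triangle, every pair of them is the nearest pair of some client. No uncoded allocation serves all three pairs, while $M_1$, $M_2$, $M_1+M_2$ does. As $k$ grows, a cache can belong to more and more of these decoding sets, and one might expect the required degree to grow as well.

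Our main result is that it does not. Every placement admits an allocation in which all degrees are bounded by an absolute constant and every client decodes from exactly its $k$ nearest caches. The allocation depends on the locations. A field of size $O(k^6)$ suffices, however many caches there are. We also show that, for $k\ge3$, three is the least degree for which the number of nearest caches needed can be bounded independently of the placement.

Sparse storage codes without geometry were studied in [2] and [3], where independent random choices lead to degrees of order $\log k$. Raptor codes [4] have constant average degree, but in precoded symbols rather than in pieces of the file, and they use more than $k$ symbols to decode. If *every* set of $k$ caches has to decode, each piece must occur in all but $k-1$ caches; see [5]. Codes with prescribed decoding sets were considered in [6], with the aim of minimizing the alphabet. Together with the coloring results of [7], that work gives decoding from the $k$ nearest caches over a field of size $O(k)$, but with degrees up to $k$. In [8] the question is when the $k$ nodes nearest to each node of a network can hold $k$ files in uncoded form.

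Since every piece must occur near every client, our problem is related to coloring points with respect to disks. Our converse follows from a construction of Damásdi and Pálvölgyi [10], which extends [9]. Quasi-uniform sampling [11], [12] gives a random set that meets all disks with $k$ points and uses each point with probability $O(1/k)$. Taking one such set per piece bounds the expected degree. We need a bound at every cache, and we need the resulting $k\times k$ systems to be nonsingular.

Several tools are borrowed. Orderings with few earlier neighbors are used in [7] and [11]–[13], and the local lemma is applied to polychromatic coloring in [14]. Choosing coefficients one node at a time follows [15], and our potential function is in the spirit of [16].

Section II sets up the model and Section III states the results. Section IV lists limitations and open questions. The longer proofs are in the appendices.

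## II. Model and problem statement

### A. System

The caches form a set $P\subset\mathbb R^2$ with finitely many points in each bounded region. No other assumption is made on the placement. The file is $M=(M_1,\dots,M_k)\in\mathbb F_q^k$, and clients may be anywhere in the plane. We write $[n]=\{1,\dots,n\}$. Disks are closed, and constants hidden in $O(\cdot)$ are absolute.

### B. Strategies

An *allocation* gives each cache $p$ a vector $v_p\in\mathbb F_q^k$, and the cache stores $v_p\cdot M$. The allocation has *degree* $s$ if every $v_p$ has at most $s$ nonzero entries. The two strategies of [1] have degrees $1$ and $k$. Except in Section III-C, the vectors may depend on $P$.

### C. Performance measures

An allocation has *reach* $m$ if, in every disk with at least $m$ caches, the vectors of these caches span $\mathbb F_q^k$. It is enough to check disks with exactly $m$ caches. Indeed, a disk with more can be enlarged slightly, given a generic nearby center, and shrunk.

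With reach $m$, every client decodes from its $m$ nearest caches. Ties in distance are broken as at a generic nearby location, which does not affect any distance.

As in [1], a client that uses $k$ caches at distances $\delta_1\le\dots\le\delta_k$ pays $G(\delta_1,\dots,\delta_k)$, with $G$ increasing. If $D(i)$ is the distance to its $i$-th nearest cache, it pays at least $G(D(1),\dots,D(k))$. Our problem is to find the degree at which this bound is attained by all clients at once.

## III. Results

### A. Decoding from the $k$ nearest caches

**Theorem 1.** *There are absolute constants $s$ and $C$ such that, for every $k$, every placement $P$ and every prime power $q\ge Ck^6$, there is an allocation over $\mathbb F_q$ of degree $s$ and reach $k$.*

The proof is in Appendix A. We first decide which pieces each cache may use, in such a way that Hall's condition holds with a surplus in every disk with $k$ caches. The surplus then lets us choose coefficients in a small field.

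Random linear coding attains the minimum cost up to an error term [1, Theorem 2]. Theorem 1 removes this term.

**Corollary 1.** *Under the allocation of Theorem 1, if $|P|\ge k$, every client pays exactly $G(D(1),\dots,D(k))$. In particular, if the theorem is applied to each realization of a Poisson process of intensity $\lambda$, the probability that a given client cannot recover the file within distance $r$ is $\Gamma(k,\lambda\pi r^2)/\Gamma(k)$.*

The last expression, in which $\Gamma(k,\cdot)$ is the upper incomplete Gamma function, is the probability that fewer than $k$ caches lie within distance $r$.

### B. The smallest degree

The constant $s$ that we obtain is large. If clients may look beyond their $k$ nearest caches, very small degrees are possible.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $k\ge3$, every placement $P$ and every prime power $q\ge Ck^7$, there are allocations over $\mathbb F_q$*

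1. *of degree $5$ and reach $\lceil Ck\rceil$;*
2. *of degree $3$ and reach $\lceil Ck\ln k\rceil$.*

The proof is in Appendix B. Degree three cannot be lowered, whatever the field and the reach.

**Theorem 3.** *Let $k\ge3$ and $m\ge1$. There is a finite placement that admits no allocation of degree $2$ and reach $m$ over any field.*

*Proof.* By [10, Theorem 1], there is a finite set $P$ such that, for every coloring of $P$ with three colors, some disk contains exactly $m$ points of $P$, all of one color. Given an allocation of degree $2$, color each cache with an index $i\in\{1,2,3\}$ such that it does not use $M_i$. The caches in the monochromatic disk all omit the same piece. ∎

### C. Strategies that ignore the placement

Both strategies of [1] treat the caches independently and identically. The following form of the coupon collector argument, cf. [2], [3], shows that Theorem 1 cannot be obtained in this way.

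**Proposition 1.** *Let the vectors $v_p$ be i.i.d., independent of $P$, with at most $s<k$ nonzero entries. A given client decodes from its $k$ nearest caches with probability at most*
$$\frac{s^2}{k\,(1-s/k)^{2k}}.$$
*This tends to zero as $k\to\infty$ if $s\le c\ln k$ for a fixed $c<1/2$.*

*Proof.* Let $\pi_{ij}$ be the probability that a cache uses both $M_i$ and $M_j$, and put $\pi_i=\pi_{ii}$. Then $\sum_i\pi_i\le s$ and $\sum_{i,j}\pi_{ij}\le s^2$. Let $N$ count the pieces used by none of the $k$ caches. By convexity, $\mathbb E N\ge k(1-s/k)^k$. Since $z^k$ is increasing and $k$-Lipschitz on $[0,1]$,
$$\operatorname{Var}N=\sum_{i,j}\Big[(1-\pi_i-\pi_j+\pi_{ij})^k-(1-\pi_i)^k(1-\pi_j)^k\Big]\le ks^2 .$$
Decoding requires $N=0$, and Chebyshev's inequality gives the bound. ∎

## IV. Discussion

Once the locations are known, the full benefit of coding in the plane is available with a bounded number of pieces per cache. Our results are existence statements. The constants have not been optimized, and the value of $s$ in Theorem 1 is far too large for practice. We have also assumed that all caches are available.

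Three questions remain. The first is the least $s$ in Theorem 1, which is at least three by Theorem 3. The second is whether degree three allows reach $O(k)$. The third is whether constant degree and reach $k$ are possible over a field of size $O(k)$, as they are without the degree constraint.

## Appendix A: Proof of Theorem 1

We begin with two reductions, which also apply to Theorem 2. Each cache has finitely many possible vectors, and each decoding requirement involves finitely many caches. By compactness we may take $P$ finite.

A *trace* on a finite set $Y$ is the intersection of $Y$ with a disk. Every trace on $P$ is cut out by a disk with no cache on its boundary, so it survives a small perturbation of $P$. We may therefore assume general position: no three caches are collinear and no four lie on a circle.

The first lemma collects known facts. Part (a) is the planarity of the Delaunay graph, part (b) is from [17], and for part (c) see [7] or [13, Lemma 3].

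**Lemma 1.** *There is an integer $\kappa$ such that, for every finite $Y$ in general position and every integer $\ell\ge1$:*

*(a) the two-point traces on $Y$, drawn as segments, form a plane graph;*

*(b) there are at most $\kappa\ell^2|Y|$ nonempty traces of size at most $\ell$;*

*(c) $Y$ can be ordered so that each point shares a trace of size at most $\ell$ with at most $\kappa\ell$ earlier points.*

Given $m$, a *range* is a trace on $P$ of size at most $m$. It is *full* if its size is $m$. Let $\preceq$ be the order on $P$ given by Lemma 1(c) with $\ell=m$. Let $N(p)$ consist of $p$ and the earlier caches that share a range with it, so that $|N(p)|\le2\kappa m$.

For a range $S\ni p$, we call $S_p=\{x\in S:x\preceq p\}$ a *prefix* ending at $p$. It is a trace on $N(p)$. By Lemma 1(b), only $O(m^3)$ prefixes end at $p$.

The next lemma is proved in Appendix C.

**Lemma 2.** *There is an integer $C_0$ with the following property. For positive integers $t$ and $m$, each cache can be given a set of colors from $[t]$ so that all $t$ colors occur in every full range, using*

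*(a) at most five colors per cache, if $m\ge C_0t$;*

*(b) at most three colors per cache, if $m\ge C_0t\ln(t+1)$.*

### A. Choosing the coefficients

Suppose that cache $p$ may use the pieces in a set $\Gamma_p\subseteq[k]$. For $T\subseteq[k]$, put
$$n_S(T)=|\{p\in S:\Gamma_p\cap T\ne\emptyset\}|,\qquad \mu(T)=\min\{|T|,\,k-|T|\}.$$

**Lemma 3.** *There is an absolute constant $C'$ such that the following holds. Suppose that*
$$n_S(T)\ge|T|+\mu(T)/2\tag{1}$$
*for every full range $S$ and every nonempty $T\subseteq[k]$. If $q\ge C'm^4k^2$, there is an allocation of reach $m$ in which each $v_p$ is supported in $\Gamma_p$.*

*Proof.* We choose the vectors in the order $\preceq$. For a prefix $X$, or for $X=\emptyset$, and a nonempty $T\subseteq[k]$, let
$$V(X,T)=\{f\in\mathbb F_q^k:\ \operatorname{supp}f\subseteq T,\ v_x\cdot f=0\text{ for all }x\in X\}.$$
If $X$ ends at $p$, then $X^-=X\setminus\{p\}$ is a prefix or is empty. Call the step from $X^-$ to $X$ *wasted for $T$* if some $f\in V(X^-,T)$ has a nonzero coordinate in $\Gamma_p$, and yet $V(X,T)=V(X^-,T)$. Let $w(X,T)$ count the wasted steps on the way from $\emptyset$ to $X$. Define
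$$\Phi(X)=\sum_{T\ne\emptyset}k^{-\mu(T)}\,(16k^2)^{w(X,T)} .$$
Then $\Phi(\emptyset)\le2\sum_i\binom ki k^{-i}\le2e$.

Suppose that all vectors before $p$ are fixed, and draw $v_p$ uniformly among the vectors supported in $\Gamma_p$. For a prefix $X$ ending at $p$ and a given $T$, the last step is wasted with probability at most $1/q$. So $\Phi(X)-\Phi(X^-)$ is nonnegative and has mean at most $16k^2\Phi(X^-)/q$. By Markov's inequality,
$$\Pr\big[\Phi(X)>(1+1/m)\Phi(X^-)\big]\le16mk^2/q .$$
Only $O(m^3)$ prefixes end at $p$. If $C'$ is large enough, some $v_p$ avoids all these events, and we fix it. In the end every full range $S$ satisfies $\Phi(S)\le2e^2<16$.

Suppose that the vectors of a full range $S$ do not span. Take $f\ne0$ orthogonal to all of them, and let $T=\operatorname{supp}f$. Then $f\in V(X,T)$ for every prefix $X$ of $S$. Hence each of the $n_S(T)$ caches with $\Gamma_p\cap T\neq\emptyset$ either lowers the dimension of $V(\cdot,T)$ or gives a wasted step. The dimension starts at $|T|$ and stays positive, so by (1),
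$$w(S,T)\ge n_S(T)-|T|+1\ge\mu(T)/2+1 .$$
The term of $\Phi(S)$ belonging to $T$ is then at least $16$, a contradiction. ∎

### B. Choosing the supports

We use a standard consequence of the existence of expanders.

**Lemma 4.** *For all $A\ge1$ and $\varepsilon>0$ there is $d$ such that, for every $n$, some graph on $[n]$, with loops allowed and at most $d$ neighbors per vertex, gives every set $X$ at least $\min\{A|X|,(1-\varepsilon)n\}$ neighbors.*

*Proof.* There are constants $d_0$ and $h>0$ such that, for every $n$, some graph on $[n]$ of maximum degree at most $d_0$ gives each $X$ with $|X|\le n/2$ at least $h|X|$ neighbors outside $X$ [18]. Choose $i$ with $(1+h)^i\ge\max\{A,1/\varepsilon\}$, and join vertices at distance at most $2i$.

The ball of radius $i$ about $X$ has at least $A|X|$ vertices or more than $n/2$. In the second case, let $Y$ be the set of vertices at distance more than $2i$ from $X$. The ball of radius $i$ about $Y$ has fewer than $n/2$ vertices, so $|Y|\le(1+h)^{-i}n\le\varepsilon n$. ∎

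*Proof of Theorem 1.* Take $m=k$. By Lemma 3, it suffices to find sets $\Gamma_p$ of bounded size that satisfy (1). If $k<C_0$, take $\Gamma_p=[k]$. Otherwise, put $t=\lfloor k/C_0\rfloor\ge k/(2C_0)$ and $\varepsilon=1/(40C_0)$. We take $\Gamma_p=\Gamma'_p\cup\Gamma''_p$, with one part for small $T$ and one for large $T$. Below, $S$ is any full range.

*Small sets.* Color the caches by Lemma 2(a). Fix a map $\psi:[k]\to[t]$ whose fibers have size at most $2C_0$. Take the graph of Lemma 4 on $[t]$ with parameters $20C_0$ and $1/2$. Let $\Gamma'_p$ consist of those $i$ for which $\psi(i)$ is adjacent to a color of $p$. Then $|\Gamma'_p|=O(1)$.

The set $\psi(T)$ has at least $\min\{10|T|,t/2\}$ neighbors. All these colors occur in $S$, and a cache has at most five. Thus $n_S(T)\ge\min\{2|T|,t/10\}$. If $|T|\le\varepsilon k$, this minimum is $2|T|$, and (1) holds.

*Large sets.* Greedily along $\preceq$, give each cache a number in $[\kappa k+1]$ so that caches in a common range get different numbers. Reduce these numbers modulo $k$. At most $\kappa+1$ caches of $S$ then share a residue. Take the graph of Lemma 4 on $[k]$ with parameters $2(\kappa+1)$ and $\varepsilon$, and let $\Gamma''_p$ be the set of neighbors of the residue of $p$. Again $|\Gamma''_p|=O(1)$.

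Let $|T|>\varepsilon k$, let $Z=[k]\setminus T$, and let $X=\{p\in S:\Gamma''_p\subseteq Z\}$. Then
$$\min\{2|X|,(1-\varepsilon)k\}\le|Z|<(1-\varepsilon)k,$$
so $|X|\le|Z|/2$. Therefore $n_S(T)\ge k-|Z|/2=|T|+|Z|/2$, and (1) holds. ∎

## Appendix B: Proof of Theorem 2

Let $s\in\{3,5\}$ and $t=2sk$. Apply Lemma 2 with $s$ colors per cache and the least $m$ that it permits. Thus $m=O(k)$ for $s=5$, and $m=O(k\ln k)$ for $s=3$.

Let $\Gamma_p$ be the set of residues modulo $k$ of the colors of $p$. A set $T\subseteq[k]$ corresponds to $2s|T|$ colors, all of which occur in every full range $S$. Hence $n_S(T)\ge2|T|$, which implies (1). Since $m^4k^2=O(k^7)$, Lemma 3 completes the proof. ∎

## Appendix C: Proof of Lemma 2

By taking $C_0$ large, we may assume that $m$ exceeds any given absolute constant. Put $\Lambda=104\ln m$. We use three standard tools.

- **Local lemma** [19]. If each bad event has probability at most $\pi$ and depends on independent variables that it shares with at most $d$ events, itself included, then all can be avoided when $e\pi d\le1$.
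- **Chernoff bound** [19]. A binomial variable $\xi$ with mean $a$ satisfies $\Pr[\xi\le a/2]\le e^{-a/8}$. Treating $a\le2\Lambda$ and $a>2\Lambda$ separately, we get
$$\Pr[\xi<a/2-\Lambda]\le m^{-26}.\tag{2}$$
- **Cutting lemma** [20]. Given $n$ planes in $\mathbb R^3$ and $\rho\ge1$, any bounded region can be covered by $O(\rho^3)$ closed tetrahedra, the interior of each meeting at most $n/\rho$ of the planes.

A cache can lie in arbitrarily many ranges, so the local lemma does not apply directly. We therefore first cut $P$ into layers.

### A. Layers

For $H\subseteq P$, let $\mathrm{Br}(H)$ be the set of caches $p$ for which the family $\{S\cap H: S\ni p\text{ a range}\}$ has three members that are pairwise incomparable under inclusion.

**Lemma 5.** *There is $b=O(m^5)$ such that $|H\cup\mathrm{Br}(H)|\le b|H|$ for all $H\subseteq P$.*

*Proof.* For each $p\in\mathrm{Br}(H)\setminus H$, fix three such ranges $S_1,S_2,S_3$. Let $Y$ contain each cache independently with probability $1/m$. We count two kinds of caches separately.

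Suppose first that the sets $S_i\cap H$ are pairwise disjoint. Fix $u_i\in S_i\cap H$, and call $p$ *successful* if
$$Y\cap(S_1\cup S_2\cup S_3)=\{p,u_1,u_2,u_3\}.$$
This has probability at least $m^{-4}/64$, and it makes each $\{p,u_i\}$ a trace on $Y$. If $a$ caches are successful, Lemma 1(a) gives a bipartite planar graph with $3a$ edges and at most $a+|H|$ vertices. So $a\le2|H|$. Taking expectations, there are $O(m^4|H|)$ caches of this kind.

Otherwise, say $S_1\cap S_2\cap H$ contains a point $w$. Fix $u\in H\cap S_1\setminus S_2$ and $v\in H\cap S_2\setminus S_1$. Now call $p$ successful if $Y\cap(S_1\cup S_2)=\{p,u,v\}$, which has probability at least $m^{-3}/16$.

The paths $u,p,v$ of the successful caches lie in the plane graph of Lemma 1(a) on $Y$, and their middle vertices are distinct and outside $H$. Hence the pairs $uv$ form a planar graph on $H$. Add all pairs of $H$ that share a range. Every subgraph on $n$ vertices then has at most $(3+\kappa m)n$ edges, so the graph has $O(m^2|H|)$ triangles. Each triple $u,v,w$ is one of them.

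At most two successful caches have the same $w$ and the same pair $\{u,v\}$. Indeed, of three such paths, one has its middle vertex $p'$ inside the cycle formed by the other two. That cycle is covered by the four disks belonging to those two paths, and each of these disks contains $w$. The ray from $w$ through $p'$ meets the cycle beyond $p'$. By convexity, one of the four disks contains $p'$. This is impossible, since that disk meets $Y$ only in its own middle vertex and in $u$ or $v$.

So there are $O(m^2|H|)$ successful caches, and $O(m^5|H|)$ caches of the second kind. ∎

**Lemma 6.** *There are sets $P=H_0\supseteq H_1\supseteq\cdots$, eventually empty, and a number $\Delta=O(m^8)$, such that for each $p$ in the layer $U_j=H_j\setminus H_{j+1}$, as $S$ runs over the ranges containing $p$:*

*(a) $S\cap H_j$ takes at most $\Delta$ values;*

*(b) the sets $S\cap H_{j+2}$ are covered by two chains under inclusion.*

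*Proof.* Put $\Delta=4b\kappa m^3$. Let $\mathrm{Cr}(H)$ be the set of $p\in H$ that lie in more than $\Delta$ distinct sets $S\cap H$. By Lemma 1(b), $|\mathrm{Cr}(H)|\le|H|/(4b)$. Both $\mathrm{Cr}$ and $\mathrm{Br}$ are monotone in $H$.

Start from $(P,\emptyset,\emptyset,\dots)$ and repeat the simultaneous update
$$H_j\leftarrow\mathrm{Cr}(H_{j-1})\cup H_{j+1}\cup\mathrm{Br}(H_{j+1}),\qquad j\ge1 .$$
By monotonicity the sets only grow. The bounds $|H_j|\le(2b)^{-j}|P|$ are preserved, because
$$\frac{(2b)^{1-j}}{4b}+b\,(2b)^{-j-1}=(2b)^{-j}.$$
So the process reaches a fixed point, which is nested and eventually empty. A cache in $U_j$ lies in neither $\mathrm{Cr}(H_j)$ nor $\mathrm{Br}(H_{j+2})$. This gives (a), and (b) follows by Dilworth's theorem. ∎

We color the layers in order of decreasing $j$. For a range $S$, let $\Omega_j(S)$ be the set of colors absent from $S\cap H_{j+2}$. These sets are nested along a chain. By Lemma 6(b), each $p\in U_j$ therefore has *two orderings* of $[t]$ such that, for every range $S\ni p$, the set $\Omega_j(S)$ is an initial segment of one of them. Note also that, for $j'\le j-2$,
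$$\Omega_{j'}(S)\subseteq\Omega_j(S)\setminus\{\text{colors on }S\cap U_j\}.\tag{3}$$

### B. Three colors

Each $p\in U_j$ takes the first color of each of its two orderings. For its third color, it picks one of the orderings uniformly, and then position $i\in[t]$ with probability proportional to $i^{-1/2}$.

Fix a range $S$ with $\ell=|S\cap U_j|\ge1$ and $\omega=|\Omega_j(S)|\ge1$. Since $\sum_{i\le t}i^{-1/2}\le2\sqrt t$, each cache of $S\cap U_j$ draws each color of $\Omega_j(S)$ with probability at least $1/(4\sqrt{\omega t})$. Let $z$ be the number of colors of $\Omega_j(S)$ that occur on $S\cap U_j$. The first two colors guarantee $z\ge1$. Put
$$y=\min\Big\{\omega,\Big\lfloor\frac{\ell\sqrt{\omega/t}}{8\Lambda}\Big\rfloor\Big\}.$$

Suppose that $y\ge1$, and put $\nu=\min\{y,\omega-y+1\}$, so that $y(\omega-y+1)\ge\nu\omega/2$. If $z<y$, all $\ell$ draws avoid some set of $\omega-y+1$ colors of $\Omega_j(S)$. There are at most $\omega^\nu$ such sets, so
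$$\Pr[z<y]\le\omega^\nu\exp\Big(-\frac{\ell(\omega-y+1)}{4\sqrt{\omega t}}\Big)\le(\omega e^{-\Lambda})^\nu\le m^{-103}.$$
This event depends on $S$ only through $S\cap H_j$. By Lemma 6(a) it shares draws with at most $m\Delta$ such events. The local lemma gives a coloring of $U_j$ with $z\ge y$ for all $S$.

Now suppose that $S$ misses a color in the end. In every layer that it meets, $1\le z<\omega$. Hence $y<\omega$, and $\ell\sqrt{\omega/t}/(8\Lambda)<z+1\le2z$. It follows that
$$\ell\le16\Lambda\sqrt t\,\frac z{\sqrt\omega}\le16\Lambda\sqrt t\sum_{i=\omega-z+1}^{\omega}i^{-1/2}.$$
By (3), the summation ranges are disjoint for layers of equal parity. Adding over both parities gives $|S|\le64\Lambda t$. This is less than $m$ when $m\ge C_0t\ln(t+1)$ and $C_0$ is large. Lemma 2(b) follows.

### C. Five colors: thin ranges

For Lemma 2(a), it suffices to treat $t=\lfloor m/C_2\rfloor$ for all large $m$, where $C_2\ge8$ is an absolute constant fixed below. Surplus colors can then be erased. Put
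$$Q=\lceil m^{1/3}\rceil,\qquad\varphi(X)=\sum_j\max\{|X\cap U_j|-Q,\,0\}.$$
A full range $S$ is *thin* if $\varphi(S)<m/4$, and *thick* otherwise. We serve the thin ranges with four colors per cache, and the thick ranges with a separate fifth color.

Order $U_j$ by Lemma 1(c) with $\ell=2Q$. Call two of its caches neighbors if they share a trace on $U_j$ of size at most $2Q$. Going through $U_j$ in this order, each cache takes two colors from each of its two orderings:

- the first color;
- a *spread* color, namely the first one that is not a spread color of an earlier neighbor.

A cache has at most $2\kappa Q$ earlier neighbors. So a spread color is among the first $L=4\kappa Q+1$ colors of its ordering, and $L\le t$ for large $m$.

Suppose that a thin range $S$ misses a color. The layers with more than $2Q$ caches of $S$ hold at most $2\varphi(S)<m/2$ of them. Hence, for one parity of $j$, the layers with $1\le|S\cap U_j|\le2Q$ hold more than $m/4$ caches of $S$. Consider these layers.

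If $|\Omega_j(S)|\ge L$, the spread colors supply $|S\cap U_j|$ distinct members of $\Omega_j(S)$. By (3), such layers hold at most $t$ caches of $S$ in total. If $|\Omega_j(S)|<L$, the first colors supply at least one member. By (3), there are fewer than $L$ such layers. Thus $m/4<t+2QL\le m/8+O(m^{2/3})$, which is false for large $m$.

### D. Five colors: thick ranges

The fifth colors are assigned in rounds, without regard to the other four. Put
$$\beta=2^{24},\qquad\tau_r=t\beta^{1-r},\qquad g_r=2^{-r}m/4,\qquad a_r=\sum_{1\le i<r}g_i .$$
Let $R$ be the least integer with $\tau_{R+1}<1$. Then $\beta^{R-1}\le t$, so
$$64^R\le64\,m^{1/4}.\tag{4}$$
In particular, $g_r$ is large for all $r\le R$.

A *test set* is the intersection of a range, four disks and an interval of $\preceq$. By Lemmas 6(a) and 1(b), a cache of $U_j$ lies in at most $\Delta(\kappa m^3)^4m^2\le m^{23}$ sets $K\cap H_j$ with $K$ a test set. So each such set shares a cache of $U_j$ with at most $m^{24}$ of them.

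**Step 1: cores.** For each $p$ and $r\le R$ we construct at most $C_116^r$ sets, called *cores*, where $C_1\ge1$ is an absolute constant. They have the following property.

> If $S\ni p$ is a range and $W$ is a final segment of $S_p$ with $|W|\ge g_r$, then some core $K$ is a test set with $K\subseteq W$ and $|W\setminus K|\le g_r/2$.

Identify the disk $\{x:|x|^2\le\alpha_1x_1+\alpha_2x_2+\alpha_3\}$ with $\alpha\in\mathbb R^3$. The disks containing a given cache form a closed halfspace. Represent each range by a disk with no cache on its boundary. Apply the cutting lemma to the planes of $N(p)$ with $\rho=8\kappa m/g_r$. This covers all representatives by $O(8^r)$ tetrahedra, each crossed by at most $g_r/4$ of these planes. Also cut $N(p)$ into $O(2^r)$ consecutive blocks of size at most $g_r/4$.

A tetrahedron and a block define a core. It consists of the caches that lie in all four vertex disks of the tetrahedron, and in the interval from the start of the block to $p$.

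Given $S$ and $W$, take a tetrahedron containing the disk of $S$, and the first block that starts at or after the first cache of $W$. By convexity the core lies in $S$. Hence it lies in $W$ and is a test set. A cache of $W$ is left out only if it precedes the block or its plane crosses the tetrahedron. Each case accounts for at most $g_r/4$ caches, as required.

We now fix $C_2=128\beta^2C_1$.

**Step 2: labels.** Independently give each cache the label $r\in[R]$ with probability $2^{-r}$, and no label otherwise. By (2) and the local lemma in each layer, we can fix the labels so that, for all test sets $K$ and all $j$ and $r$,
$$|\{x\in K\cap U_j:\ x\text{ has label }r\}|\ge2^{-r-1}|K\cap U_j|-\Lambda.\tag{5}$$

**Step 3: one round.** In round $r$, the caches with label $r$ draw a color. Let the *list* $L_r(p)$ consist of the colors $c$ for which there is a range $S\ni p$ such that $\varphi(S_p)\ge a_r$ and no cache of $S_p$ drew $c$ before round $r$. We maintain
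$$|L_r(p)|\le\tau_r\quad\text{for all }p.\tag{6}$$
This holds for $r=1$. Assume it for some $r\le R$, and put $\theta=1/(\beta C_116^r)$. Each cache with label $r$ and a nonempty list draws uniformly from its list. For a nonempty set $A$ of caches, let $F(A)$ be the set of colors that lie in $L_r(x)$ for all $x\in A$ and are not drawn on $A$ in this round.

We fix the draws in order of decreasing $j$. Let $K$ be a test set that meets $U_j$, and let $\ell_j$ be the number of caches with label $r$ in $K\cap U_j$. Call a color a *candidate* if it lies in all lists of $K\cap H_j$ and was not drawn on $K\cap H_{j+1}$ in this round. Let $z_j$ count the candidates drawn on $K\cap U_j$. We can ensure, for all such $K$, that
$$|F(K\cap H_j)|>\theta\tau_r\quad\Longrightarrow\quad z_j\ge\theta\ell_j/2-\Lambda.\tag{7}$$

To see this, visit the $\ell_j$ caches one by one. Declare a success if the cache draws a new candidate, or if at most $\theta\tau_r$ candidates remain. By (6), each visit succeeds with conditional probability at least $\theta$. If $|F(K\cap H_j)|>\theta\tau_r$, the number of successes equals $z_j$. By (2), implication (7) fails with probability at most $m^{-26}$. It depends on $K$ only through $K\cap H_j$, so the local lemma applies.

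We claim that
$$|F(K)|\le\theta\tau_r\tag{8}$$
for every test set $K$ that has at least $g_r/2$ caches within some $m/Q$ or fewer layers. Suppose not. Since $F(K\cap H_j)\supseteq F(K)$, (7) applies to each of these layers that meets $K$. Summing over them and using (5),
$$\sum_jz_j\ \ge\ \theta\,2^{-r-3}g_r-\frac{2\Lambda m}{Q}\ =\ \frac{m}{32\beta C_164^r}-O(m^{2/3}\ln m).$$
By (4), the first term is at least a constant times $m^{3/4}$. So for large $m$,
$$\sum_jz_j\ge\frac m{64\beta C_164^r}>\tau_r,$$
where the last step uses $t\le m/C_2$. On the other hand, different layers count different colors. All these colors lie in the list of any one cache of $K$ in the highest layer that $K$ meets. This contradicts (6) and proves (8).

**Step 4: the new lists.** Let $c\in L_{r+1}(p)$, with witness $S$, and let
$$W=\{x\in S_p:\varphi(S_x)\ge a_r\}.$$
This is a final segment of $S_p$, and $c\in L_r(x)$ for every $x\in W$.

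Adding $W$ to $S_p\setminus W$ raises $\varphi$ from at most $a_r$ to at least $a_r+g_r$. A single cache raises it by at most one, and only if its layer contains more than $Q$ caches of $S_p$. There are at most $m/Q$ such layers, and they contain at least $g_r$ caches of $W$.

Step 1 now gives a core $K\subseteq W$ to which (8) applies, and $c\in F(K)$. Summing over the cores that arise in this way,
$$|L_{r+1}(p)|\le C_116^r\,\theta\tau_r=\tau_{r+1}.$$
This is (6) for $r+1$.

After round $R$ all lists are empty. If $S$ is thick and $p$ is its last cache, then $\varphi(S_p)\ge m/4>a_{R+1}$. Since $L_{R+1}(p)=\emptyset$, every color has been drawn on $S$. Together with the thin case, this proves Lemma 2(a). ∎

## References

[1] E. Altman, K. Avrachenkov and J. Goseling, "Coding for caches in the plane," arXiv:1309.0604, 2013.

[2] A. G. Dimakis, V. Prabhakaran and K. Ramchandran, "Decentralized erasure codes for distributed networked storage," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

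[3] M. Asteris and A. G. Dimakis, "Repairable fountain codes," arXiv:1401.0734, 2014.

[4] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] S. H. Dau, W. Song, Z. Dong and C. Yuen, "Balanced sparsest generator matrices for MDS codes," in *Proc. IEEE ISIT*, 2013.

[6] M. Gonen, I. Haviv, M. Langberg and A. Sprintson, "Minimizing the alphabet size of erasure codes with restricted decoding sets," arXiv:2005.06947, 2020.

[7] G. Aloupis, J. Cardinal, S. Collette, S. Langerman and S. Smorodinsky, "Coloring geometric range spaces," *Discrete Comput. Geom.*, vol. 41, 2009.

[8] M. Pathegama and V. Cadambe, "Latency-optimal geo-distributed storage over structured networks," arXiv:2609.05229, 2026.

[9] J. Pach, G. Tardos and G. Tóth, "Indecomposable coverings," *Canad. Math. Bull.*, vol. 52, 2009.

[10] G. Damásdi and D. Pálvölgyi, "Realizing an $m$-uniform four-chromatic hypergraph with disks," arXiv:2011.12187, 2020.

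[11] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *Proc. ACM STOC*, 2010.

[12] T. M. Chan, E. Grant, J. Könemann and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *Proc. ACM-SIAM SODA*, 2012.

[13] S. Smorodinsky, "Improved bounds on polychromatic colorings of $t$-tuples," arXiv:2611.37720, 2026.

[14] B. Bollobás, D. Pritchard, T. Rothvoß and A. Scott, "Cover-decomposition and polychromatic numbers," *SIAM J. Discrete Math.*, vol. 27, 2013.

[15] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] P. Erdős and J. L. Selfridge, "On a combinatorial game," *J. Combin. Theory Ser. A*, vol. 14, 1973.

[17] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

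[18] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[19] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[20] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, 1990.
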